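\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\ineq}{\preccurlyeq}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cin}{\operatorname{in}}
\newcommand{\cout}{\operatorname{out}}

\begin{document}

\title{Lattices of fuzzy inequational theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the Birkhoff--Mal'cev problem for logic without the rule of
  symmetry: which lattices consist of all extensions of an ordinary or fuzzy
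  inequational theory? Let the truth degrees form a complete residuated lattice
  with a coatom, for instance the two-element one. We represent every algebraic
  lattice whose top is a finite join of compact join-prime elements, using
  a theory with a least and a greatest constant. Hence Lampe's zipper condition
  fails without symmetry. Nevertheless, we show that some finite lattices,
  including $M_3$, are not represented by any theory over any structure of
  degrees. For theories with a least or a greatest constant, we solve the problem
  for lower semimodular lattices of finite length: such a lattice is
  representable if and only if all its coatoms are meet-prime. As an application,
  we describe the semimodular lattices of finite length which are lattices of
  subvarieties of a variety of ordered algebras with a least constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
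In this paper, we investigate the lattices formed by deductively closed
collections of graded inequalities. Vychodil~\cite{Vy} introduced fuzzy
inequational logic, which is the fuzzy equational logic of
B\v elohl\'avek~\cite{Be} without the rule of symmetry, and proved it
complete in the sense of Pavelka~\cite{Pav} over every complete residuated
lattice $\LL$. By his theorem, closed theories are the fully invariant
compatible $\LL$-preorders on the term algebra. The closed theories containing
a given one, $\Sigma$, form a complete lattice $\Th(\Sigma)$ which records all
entailments between possible additional assumptions. For two truth degrees,
$\Th(\Sigma)$ is dual to the lattice of subvarieties of a variety of ordered
algebras~\cite{Bloom}. We ask which lattices are of the form $\Th(\Sigma)$.

For equational logic, this is a classic problem of Birkhoff and Mal'cev. The
basic restriction there is the \emph{zipper condition} of Lampe~\cite{La}:
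\begin{align}
  \text{if } \textstyle\bigvee_{i} a_i = 1 \text{ and }
  a_i \wedge c = z \text{ for all } i, \text{ then } c = z.
  \label{eqn:zip}
\end{align}
Its proof uses symmetry, so one may wonder whether any restriction survives
in inequational logic. We obtain the following answers.
\begin{enumerate}
\item[\itm{1}]
  If $\LL$ has a coatom, then every algebraic lattice whose top is a finite join
  of compact join-prime elements is of the form $\Th(\Sigma)$
  (Theorem~\ref{th:repr}). This covers all finite join-semidistributive
  lattices, and also lattices which violate~\eqref{eqn:zip}.
\item[\itm{2}]
  For every $\LL$ and $\Sigma$, finitely many (and at least two) pairwise
  disjoint complements of a coatom of $\Th(\Sigma)$ never join to the top
  (Theorem~\ref{th:compl}). In particular, $M_3$ is not of the form $\Th(\Sigma)$.
\item[\itm{3}]
  A non-trivial lower semimodular lattice of finite length is of the form
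  $\Th(\Sigma)$ for some $\Sigma$ with a least or a greatest constant iff
  its coatoms are meet-prime and $\LL$ has a coatom (Theorem~\ref{th:char}).
\end{enumerate}
The characterization \itm{3}, which includes all finite modular lattices, is our
principal result. Its necessity part needs less than a least or greatest
constant. For example, it also applies to all locally finite varieties of
ordered algebras. We do not know whether it holds with no assumption on $\Sigma$.
To our knowledge, all three results are new already for two truth degrees.

The closest earlier work concerns equational theories; a survey is included
in~\cite{AN}. Je\v zek~\cite{Je} showed that every algebraic lattice with
countably many compact elements is an interval in a lattice of equational
theories. Pigozzi and Tardos~\cite{PT} represented every algebraic lattice with
a completely join-irreducible top. Result \itm{1} with a single join-prime element
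is the ordered counterpart of their theorem, and with two such elements its
equational counterpart is false. McKenzie~\cite{McK}, Newrly~\cite{Ne}, and
Nurakunov~\cite{Nu} described lattices of equational theories as congruence
lattices of enriched groupoids and monoids. McKenzie's description led
to~\eqref{eqn:zip}, which was later strengthened, see~\cite{Er,AN}.
Our construction uses semilattice-valued distances and the gluing of copies of
a space, ideas which come from representations by equivalences and
congruences~\cite{Jo,GS,Pu}. Our negative results use Lampe's idea of propagating
a relation along a chain of terms. What replaces symmetry is a shift of
compositions of polynomials (Lemma~\ref{le:shift}) and a descent argument based
on maximality (Lemma~\ref{le:ext}).

Section~\ref{sec:prelim} collects what we need about lattices and theories.
Section~\ref{sec:cuts} relates graded theories to ordinary ones.
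Section~\ref{sec:repr} contains the representation theorem.
In Section~\ref{sec:char}, we find the forbidden configurations and derive the
characterization. Section~\ref{sec:var} applies the results to varieties of
ordered algebras.

\section{Preliminaries}\label{sec:prelim}
This section fixes the terminology and contains two elementary lemmas, one on
lattices and one on theories.

\subsection{Lattices}
We use standard notions of lattice theory~\cite{Gr}. An element $p \ne 0$ is
\emph{join-prime} if $p \leq a \vee b$ implies $p \leq a$ or $p \leq b$;
\emph{meet-prime} elements are defined dually. A lattice is
\emph{lower semimodular} if, whenever $b$ covers $a$, the element $b \wedge c$
covers or equals $a \wedge c$. The dual property is called
\emph{semimodularity}, and modular lattices have both. A \emph{diamond} is
a triple of distinct elements with equal pairwise meets and equal pairwise joins.
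It generates the five-element lattice $M_3$, which is simple.

\begin{lemma}\label{le:lat}
  Let $K$ be a lattice of finite length.
  \begin{enumerate}
  \item[\itm{1}] If all coatoms of $K$ are meet-prime, then $1$ is a join of
    finitely many join-prime elements.
  \item[\itm{2}] If $K$ is lower semimodular and a coatom $m$ is not meet-prime,
    then there is a diamond $a,b,z$ such that $z = m \wedge (a \vee b)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \itm{1} For a coatom $m$, the set $\{k;\, k \nleq m\}$ is closed under meets and
  so has a least element $p_m$. Since $p_m \nleq k$ iff $k \leq m$, the element
  $p_m$ is join-prime. The join of all $p_m$ is below no coatom. Hence it is $1$,
  and so is a finite subjoin.

  \itm{2} Choose $u,v \nleq m$ with $u \wedge v \leq m$ so that $t = u \vee v$ is
  minimal. Then $u,v < t$, so $t$ has lower covers $a \geq u$ and $b \geq v$, and
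  $a \ne b$. Suppose $a \wedge b \nleq m$. Minimality of $t$, applied to
  $u$ and $a \wedge b$, gives $u \wedge b \nleq m$. Applied to $u \wedge b$ and $v$,
  it then gives $u \wedge v \nleq m$, which is false. Thus
  $a \wedge b \leq z$ for $z = m \wedge t$. By lower semimodularity, $z$ is a third
  lower cover of $t$, and $a \wedge b$ is covered by both $a$ and $b$. Therefore
  $a \wedge z = b \wedge z = a \wedge b$.
\end{proof}

\subsection{Graded and Ordinary Theories}
Let $\LL = \langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ be a complete
residuated lattice. We only need that $L$ is a complete lattice and $\otimes$ is
a commutative monoid operation which has the top $1$ as its unit and distributes
over joins. Let $T$ be the set of terms of a finitary type $F$ over a denumerable
set of variables, and let $x,y$ be distinct variables. An \emph{$\LL$-theory} is
a map $\Sigma\!: T \times T \to L$ such that
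\begin{align*}
  \Sigma(t,t) &= 1, \\
  \Sigma(r,s) \otimes \Sigma(s,t) &\leq \Sigma(r,t), \\
  \Sigma(s_1,t_1) \otimes \cdots \otimes \Sigma(s_n,t_n) &\leq
  \Sigma(f(s_1,\ldots,s_n),f(t_1,\ldots,t_n)), \\
  \Sigma(s,t) &\leq \Sigma(h(s),h(t))
\end{align*}
for all terms, all $n$-ary $f \in F$, and all substitutions $h$. We read
$\Sigma(s,t)$ as the degree of the inequality $s \ineq t$. By~\cite{Vy},
$\LL$-theories are exactly the $\LL$-sets of inequalities closed under
semantic entailment. We denote by $\Th(\Sigma)$ the complete lattice of all
$\LL$-theories of type $F$ containing $\Sigma$, ordered pointwise. Its top
$\nabla$ is the constant map $1$. A theory is \emph{maximal} if $\nabla$ is its
only proper extension. A constant $\top \in F$ is a \emph{greatest constant} of
$\Sigma$ if $\Sigma(x,\top) = 1$; \emph{least constants} are defined dually.
When representing a lattice, we are free to choose $F$, which may be infinite.

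Theories over the two-element Boolean algebra are called \emph{ordinary}. We
denote them by lowercase Greek letters, regard them as preorders on $T$, and
write $s \leq_\theta t$ for $\langle s,t\rangle \in \theta$. The join of ordinary
theories is the transitive closure of their union. Consequently:
\begin{quote}
  if $\bigvee_i \theta_i = \nabla$, then a non-empty subset of $T$ which is
  closed upward under every $\theta_i$, or downward under every $\theta_i$,
  equals $T$.
\end{quote}
We refer to this fact as \emph{connectedness}. Passing to converse relations,
$\theta \mapsto \theta^{-1}$, is an automorphism of the lattice of all ordinary
theories of type $F$.

A \emph{polynomial} is a map $T \to T$ which substitutes its argument for a fixed
variable in a fixed term. Polynomials are closed under composition and preserve
every ordinary theory. For polynomials $N$ and $M$, we write $N \leq_\theta M$ if
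$N(w) \leq_\theta M(w)$ for all $w$. We call $N$ \emph{constant modulo $\theta$}
if $N(w) \leq_\theta N(w')$ for all $w,w'$.

\begin{lemma}\label{le:cross}
  Let $\mu$ be a maximal ordinary theory, let $u \nleq_\mu v$, and let $R$ be
  a non-empty proper subset of $T$ closed upward under $\mu$. Then there is a map
  $\varphi\!: T \to T$ preserving every ordinary theory such that
  $\varphi(u) \in R$ and $\varphi(v) \notin R$.
\end{lemma}
\begin{proof}
  Let $\varphi$ range over substitutions followed by polynomials. The transitive
  closure of $\mu$ and all pairs $\langle\varphi(u),\varphi(v)\rangle$ is a theory
  properly containing $\mu$, so it is $\nabla$. Hence one of these pairs
  leaves $R$.
\end{proof}

\section{Maximal Theories and Cuts}\label{sec:cuts}
We first show that the top of a lattice of graded theories is governed by
ordinary theories. Let $c$ be a coatom of $L$. For an $\LL$-theory $\Gamma$ and an
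ordinary theory $\theta$, put
\begin{align*}
  \Gamma^c &= \{\langle s,t\rangle;\, \Gamma(s,t) \nleq c\}, &
  \theta_c(s,t) &=
  \begin{cases}
    1, &\text{if } s \leq_\theta t, \\
    c, &\text{otherwise.}
  \end{cases}
\end{align*}

\begin{lemma}\label{le:cut}
  The following hold for every complete residuated lattice $\LL$.
  \begin{enumerate}
  \item[\itm{1}] For every coatom $c$, $\theta_c$ is an $\LL$-theory and
    $\Th(\theta_c) \cong \Th(\theta)$.
  \item[\itm{2}] For every coatom $c$, the map $\Gamma \mapsto \Gamma^c$ is
    a lattice homomorphism from $\LL$-theories to ordinary theories. Moreover,
    $(\theta_c)^c = \theta$, and $\Gamma \subseteq \theta_c$ iff
    $\Gamma^c \subseteq \theta$.
  \item[\itm{3}] Every maximal $\LL$-theory equals $\mu_c$ for a unique coatom $c$
    and a unique maximal ordinary theory $\mu$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \itm{1} A product with a factor $c$ is at most $c$. Hence a map with values in
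  $\{c,1\}$ is an $\LL$-theory iff the pairs of degree $1$ form an ordinary
  theory. All extensions of $\theta_c$ have values in $\{c,1\}$.

  \itm{2} If $a,b \nleq c$, then
  $1 = (a \vee c) \otimes (b \vee c) \leq (a \otimes b) \vee c$. Thus
  $a \otimes b \nleq c$ and so $a \wedge b \nleq c$. It follows that $\Gamma^c$ is an
  ordinary theory and that finite meets are preserved. The last two claims are
  immediate from the definitions. They show that $\Gamma \mapsto \Gamma^c$ has an
  upper adjoint, so it preserves joins.

  \itm{3} Let $\Gamma$ be maximal and $c = \Gamma(x,y)$. By invariance under
  substitutions, $c$ is the least value of $\Gamma$, so $c < 1$. For $a > c$, the
  map $\langle s,t\rangle \mapsto \Gamma(s,t) \vee a$ is an $\LL$-theory because
  $(b \vee a) \otimes (b' \vee a) \leq (b \otimes b') \vee a$. It properly extends
  $\Gamma$, so it is $\nabla$ and $a = 1$. Hence $c$ is a coatom, and the claim
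  follows from~\itm{1} and its proof.
\end{proof}

\begin{remark}
  Every non-trivial finite $\LL$ has a coatom. If $\LL$ has none, as for the
  structures on the real unit interval, then there are no maximal $\LL$-theories.
  In that case, no non-trivial $\Th(\Sigma)$ has finite length.
\end{remark}

\section{Representation of Lattices by Theories}\label{sec:repr}
Throughout this section, $K$ is a non-trivial algebraic lattice and $S$ is its
join-semilattice of compact elements, so $K$ is isomorphic to the lattice of
ideals of $S$. We assume that $P \subseteq S$ is a finite set of join-prime
elements with $\bigvee P = 1$.

\subsection{The Algebra}
An \emph{$S$-space} is a set $A$ with a map $d\!: A \times A \to S$ such that
\begin{align*}
  d(u,u) &= 0, & d(u,w) &\leq d(u,v) \vee d(v,w).
\end{align*}
No symmetry is required. Thus, $d$ is a fuzzy preorder with the order of degrees
reversed. We think of $d(u,v)$ as the weakest assumption under which
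$u \ineq v$ holds.

We start with a space $B$. For each $\langle k,l\rangle \in S \times S$, it has three
new points $a,b,c$ with
\begin{align}
  d(a,b) &= k, & d(b,c) &= l, & d(a,c) &= k \vee l.
  \label{eqn:triple}
\end{align}
We call these three pairs \emph{arrows}. All other distances between distinct
points of $B$ are $1$. In particular, the reverse of an arrow has length $1$.

Given an $S$-space $A$, a \emph{link} is a quadruple
$g = \langle a_g,b_g,u_g,v_g\rangle$ where $\langle a_g,b_g\rangle$ is an arrow,
$u_g,v_g \in A$, and $d(a_g,b_g) \leq d(u_g,v_g)$. Let $E(A)$ be the disjoint union
of $B$ and one copy $\{g(u);\, u \in A\}$ of $A$ for each link $g$. To
$w \in E(A)$ we assign an entry $w^- \in B$, an exit $w^+ \in B$, and two costs:
\begin{align*}
  w^- &= w, & w^+ &= w, & \cin(w) &= 0, & \cout(w) &= 0 &&\text{for } w \in B, \\
  w^- &= a_g, & w^+ &= b_g, & \cin(w) &= d(u_g,u), & \cout(w) &= d(u,v_g)
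  &&\text{for } w = g(u).
\end{align*}
Within one copy, put $d(g(u),g(v)) = d(u,v)$. For all other pairs, put
\begin{align}
  d(w,z) &= \cout(w) \vee d(w^+,z^-) \vee \cin(z).
  \label{eqn:glue}
\end{align}
Finally, let $\Phi(A)$ be the disjoint union of $E(A)$ and the power set $2^P$.
For $U,V \subseteq P$ and $w \in E(A)$, put
\begin{align}
  d(U,V) &= \textstyle\bigvee(U \setminus V), &
  d(w,V) &= d(P,V), &
  d(U,w) &= d(U,\emptyset).
  \label{eqn:core}
\end{align}

\begin{lemma}\label{le:space}
  $\Phi(A)$ is an $S$-space. Moreover, there is an $S$-space $A$ with
  $\Phi(A) = A$.
\end{lemma}
\begin{proof}
  By the definition of links,
  \begin{align}
    d(w^-,w^+) \leq \cin(w) \vee \cout(w).
    \label{eqn:pass}
  \end{align}
  We check $d(w_1,w_3) \leq d(w_1,w_2) \vee d(w_2,w_3)$ in $E(A)$. If $w_2$ lies in
  a common copy with $w_1$ or $w_3$, this follows from the triangle inequality
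  in $A$. Otherwise, \eqref{eqn:glue} and \eqref{eqn:pass} show that the right-hand
  side is at least $\cout(w_1) \vee d(w_1^+,w_3^-) \vee \cin(w_3)$. This element is
  $d(w_1,w_3)$ unless $w_1$ and $w_3$ lie in the copy of one link $g$. In that case
  it is $1$, since $d(b_g,a_g) = 1$.

  Now consider triples meeting $2^P$. If $w_3 \in 2^P$ and $w_2 \in E(A)$, then
  $d(w_1,w_3) \leq d(P,w_3) = d(w_2,w_3)$. The case $w_1 \in 2^P$ and
  $w_2 \in E(A)$ is dual. If $w_2 \in 2^P$, replace $w_1$ by $P$ when
  $w_1 \in E(A)$, and $w_3$ by $\emptyset$ when $w_3 \in E(A)$. The right-hand side is
  unchanged, and the left-hand side does not decrease because
  $d(P,\emptyset) = 1$. The triangle inequality within $2^P$ is clear.

  The operator $\Phi$ preserves inclusions of subspaces, and each point of
  $\Phi(A)$ involves finitely many points of $A$. Hence the union $A$ of the chain
  $A_0 = \emptyset$, $A_{n+1} = \Phi(A_n)$ satisfies $\Phi(A) = A$.
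\end{proof}

From now on, $A$ is the union just constructed. A \emph{test} is a map
$\tau\!: A^n \to 2^P$, where $n \geq 0$, which is non-expansive:
\begin{align*}
  d(\tau(u_1,\ldots,u_n),\tau(v_1,\ldots,v_n)) &\leq
  d(u_1,v_1) \vee \cdots \vee d(u_n,v_n).
\end{align*}
We turn $A$ into an algebra whose operations are the points of $B$ as constants,
the maps $u \mapsto g(u)$ for all links $g$, and all tests. All these operations
are non-expansive. Every element of $A$ has the form $g_1(\cdots g_n(b)\cdots)$
with $b \in B \cup 2^P$, and we identify it with this ground term.

We need three particular tests. Let $\overline{w} = \underline{w} = w$ for
$w \in 2^P$, and let $\overline{w} = P$ and $\underline{w} = \emptyset$ otherwise.
By~\eqref{eqn:core}, the maps $w \mapsto \overline{w}$, $w \mapsto \underline{w}$, and
$\langle w,z\rangle \mapsto w \sqcup z = \overline{w} \cup \overline{z}$ are tests,
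and for $V \subseteq P$,
\begin{align}
  d(w,\overline{w}) = d(\underline{w},w) &= 0, &
  d(\overline{w},V) &= d(w,V), &
  d(V,\underline{w}) &= d(V,w).
  \label{eqn:bar}
\end{align}

\subsection{The Theories}
For an ideal $I$ of $S$, let $\sigma_I$ consist of all pairs of terms
$\langle s,t\rangle$ such that, under every valuation in $A$, the distance from the
value of $s$ to the value of $t$ belongs to $I$. Since the operations are
non-expansive, $\sigma_I$ is an ordinary theory. Every element of $S$ is the
length of an arrow, so $\sigma_I \subseteq \sigma_J$ iff $I \subseteq J$.
Write $\sigma = \sigma_{\{0\}}$ and note that
$\emptyset \leq_\sigma x \leq_\sigma P$.

\begin{lemma}\label{le:onto}
  Every ordinary theory $\theta \supseteq \sigma$ equals $\sigma_I$ for some
  ideal $I$.
\end{lemma}
\begin{proof}
  Let $I = \{k \in S;\, k \leq d(u,v) \text{ for some } u,v \in A
  \text{ with } u \leq_\theta v\}$. If $\langle a,b\rangle$ is an arrow,
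  $d(a,b) \leq d(u,v)$, and $u \leq_\theta v$, then $g = \langle a,b,u,v\rangle$ is
  a link and
  \begin{align*}
    a \leq_\sigma g(u) \leq_\theta g(v) \leq_\sigma b.
  \end{align*}
  Thus, $\theta$ contains every arrow whose length is in $I$.
  By~\eqref{eqn:triple} and transitivity, $I$ is closed under joins, so it is an
  ideal. Substituting elements of $A$ for variables gives
  $\theta \subseteq \sigma_I$.

  Put $U = P \cap I$ and choose $u,v \in A$ with $u \leq_\theta v$ and
  $\bigvee U \leq d(u,v)$. Define
  \begin{align*}
    \tau(w) &= \{p \in U;\, p \nleq d(u,w)\}.
  \end{align*}
  If $p \in \tau(w) \setminus \tau(z)$, then $p \leq d(u,z) \leq d(u,w) \vee d(w,z)$,
  and so $p \leq d(w,z)$ because $p$ is join-prime. Hence $\tau$ is a test. As
  $\tau(u) = U$ and $\tau(v) = \emptyset$, we obtain
  \begin{align}
    U \leq_\theta \emptyset.
    \label{eqn:U}
  \end{align}
  If $1 \in I$, then $x \leq_\theta P \leq_\theta \emptyset \leq_\theta y$ and
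  $\theta = \nabla = \sigma_I$. So assume $1 \notin I$.

  Define the rank of a term by
  $\rk g(s) = 1 + \max\{\rk s,\rk u_g,\rk v_g\}$ for a link $g$, and let terms which
  do not start with a link have rank $0$. This is well defined because the ground
  terms $u_g$ and $v_g$ only contain links which appear earlier than $g$ in the
  construction of $A$. We prove that $s \leq_{\sigma_I} t$ implies $s \leq_\theta t$
  by induction on $\max\{\rk s,\rk t\}$.

  \emph{Case 1: both terms start with a test.} Under every valuation, the value
  of $s$ is contained in the union of $U$ and the value of $t$.
  By~\eqref{eqn:U},
  \begin{align*}
    s \leq_\sigma t \sqcup U \leq_\theta t \sqcup \emptyset \leq_\sigma t.
  \end{align*}

  \emph{Case 2: exactly one term starts with a test.} If it is $t$, then
  $s \leq_\sigma \overline{s} \leq_{\sigma_I} t$ by~\eqref{eqn:bar}. If it is $s$, then
  $s \leq_{\sigma_I} \underline{t} \leq_\sigma t$. In both situations, Case~1 applies.

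  \emph{Case 3: neither term starts with a test, and one is a variable.} We claim
  that $s = t$. Otherwise, evaluate $s$ as $P$ if it is a variable, and $t$ as
  $\emptyset$ if it is a variable. A term which is not a variable and does not start
  with a test has all its values in $E(A)$. By~\eqref{eqn:core}, the distance is
  $1$, contrary to $1 \notin I$.

  \emph{Case 4: each term is a point of $B$ or starts with a link.} Let
  $s = g(s')$ and $t = h(t')$. If $g = h$, then $s' \leq_{\sigma_I} t'$, and the
  induction hypothesis applies. If $g \ne h$, then \eqref{eqn:glue} shows that
  $\sigma_I$ contains $\langle s',v_g\rangle$, $\langle b_g,a_h\rangle$, and
  $\langle u_h,t'\rangle$. The first and the last pair are in $\theta$ by the
  induction hypothesis. Since $1 \notin I$, the middle pair is trivial or an arrow,
  so it is in $\theta$ as well. Therefore,
  \begin{align*}
    g(s') \leq_\theta g(v_g) \leq_\sigma b_g \leq_\theta a_h
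    \leq_\sigma h(u_h) \leq_\theta h(t').
  \end{align*}
  If $s$ or $t$ is a point of $B$, it takes the place of $b_g$ or $a_h$,
  respectively, and the corresponding end of this chain is omitted.
\end{proof}

\begin{theorem}[representation]\label{th:repr}
  Let $\LL$ have a coatom and let $K$ be an algebraic lattice whose top is a join
  of finitely many compact join-prime elements. Then $K \cong \Th(\Sigma)$ for an
  $\LL$-theory $\Sigma$ with a least and a greatest constant.
\end{theorem}
\begin{proof}
  For trivial $K$, take $\Sigma = \nabla$. Otherwise, Lemma~\ref{le:onto} shows that
  $I \mapsto \sigma_I$ is an isomorphism from the lattice of ideals of $S$ onto
  $\Th(\sigma)$. Take $\Sigma = \sigma_c$ for a coatom $c$ of $L$ and use
  Lemma~\ref{le:cut}\,\itm{1}.
\end{proof}

\begin{example}\label{ex:zip}
  Let $a,b,c$ be the atoms of $M_3$ and consider the ten-element modular lattice
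  \begin{align*}
    K &= \{\langle k,i,j\rangle \in M_3 \times \{0,1\}^2;\,
    i = 1 \text{ implies } k \geq a, \text{ and } j = 1 \text{ implies } k \geq b\}.
  \end{align*}
  The elements $\langle a,1,0\rangle$ and $\langle b,0,1\rangle$ are join-prime and
  join to the top, so Theorem~\ref{th:repr} applies. Both meet
  $\langle c,0,0\rangle$ in the bottom element. Thus $K$ violates~\eqref{eqn:zip}: it
  is a lattice of inequational theories but not of equational theories.
\end{example}

\section{Forbidden Configurations and Characterization}\label{sec:char}
We now turn to necessary conditions. In Subsection~\ref{ssec:compl}, we prove one
which holds for all theories. In Subsection~\ref{ssec:diam}, we prove a second one
under an assumption on maximal extensions and combine it with
Theorem~\ref{th:repr}.

\subsection{Complements of a Maximal Theory}\label{ssec:compl}
The next lemma compares compositions of polynomials in two ways, once factor by
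factor and once shifted by one position.

\begin{lemma}\label{le:shift}
  Let $\mu$ and $\alpha$ be ordinary theories with $\mu \vee \alpha^{-1} = \nabla$.
  Then there are $k \geq 2$ and polynomials $N_0,\ldots,N_k$ and $M_0,\ldots,M_k$
  such that
  \begin{enumerate}
  \item[\itm{1}] $N_0 = M_0$ is the identity, while $N_{k-1} = N_k$ and $M_k$ are
    constant maps;
  \item[\itm{2}] $N_j \leq_\alpha M_j$ for $j \geq 0$, and $N_{j-1} \leq_\mu M_j$
    for $j \geq 1$;
  \item[\itm{3}] $N_j(T) \subseteq N_{j-1}(T)$ and $M_j(T) \subseteq M_{j-1}(T)$
    for $j \geq 1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  There are terms
  \begin{align*}
    x = n_0 \leq_\mu m_1 \geq_\alpha n_1 \leq_\mu m_2 \geq_\alpha \cdots
    \leq_\mu m_k \geq_\alpha n_k = y,
  \end{align*}
  and by repeating the last term we may assume $n_{k-1} = m_k = y$. Regard the terms
  as polynomials in $x$. By invariance under substitutions, the inequalities hold
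  pointwise. Put $N_j = n_1 \circ \cdots \circ n_j$ and
  $M_j = m_1 \circ \cdots \circ m_j$. Claims \itm{1} and \itm{3} are clear. Comparing
  factors gives $N_j \leq_\alpha M_j$. Since $n_0$ is the identity,
  $N_{j-1} = n_0 \circ \cdots \circ n_{j-1}$, and comparing factors again gives
  $N_{j-1} \leq_\mu M_j$.
\end{proof}

\begin{lemma}\label{le:sep}
  Let $\mathcal{C}$ be a set of ordinary theories such that any two distinct
  members meet in $\sigma$ and $\bigvee(\mathcal{C} \setminus \{\gamma\}) = \nabla$ for
  every $\gamma \in \mathcal{C}$. Let $N \leq_\gamma M$ be polynomials, where
  $\gamma \in \mathcal{C}$. Suppose that, with respect to $\leq_\sigma$, some value of
  $N$ is below all values of $M$, or some value of $M$ is above all values of $N$.
  Then
  \begin{align}
    N(w) \leq_\sigma M(w') \quad\text{for all } w,w' \in T.
    \label{eqn:sep}
  \end{align}
\end{lemma}
\begin{proof}
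  The two cases are converse to each other, so we treat the first. Let $G$ be the
  non-empty set of all $w$ such that $N(w) \leq_\sigma M(w')$ for all $w'$. By
  connectedness, it suffices to show that $G$ is closed downward under every
  $\delta \in \mathcal{C} \setminus \{\gamma\}$. So let $w \leq_\delta w_1 \in G$. Then
  \begin{align}
    N(w) \leq_\delta M(w') \quad\text{for all } w'.
    \label{eqn:row}
  \end{align}
  Consider $H = \{w';\, N(w) \leq_\sigma M(w')\}$. We have $w \in H$
  by~\eqref{eqn:row} and $N(w) \leq_\gamma M(w)$. If $w' \in H$ and
  $w' \leq_\varepsilon w''$ for $\varepsilon \in \mathcal{C} \setminus \{\delta\}$, then
  $N(w) \leq_\varepsilon M(w'')$, and \eqref{eqn:row} yields $w'' \in H$. By
  connectedness, $H = T$. That is, $w \in G$.
\end{proof}

\begin{theorem}\label{th:compl}
  Let $\LL$ be any complete residuated lattice and $\Sigma$ any $\LL$-theory. Let
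  $m$ be a coatom of $\Th(\Sigma)$ and let $a_1,\ldots,a_n \nleq m$, where
  $n \geq 2$. If all pairwise meets of $m,a_1,\ldots,a_n$ coincide, then
  $a_1 \vee \cdots \vee a_n \ne \nabla$. In particular, no principal filter of
  $\Th(\Sigma)$ is isomorphic to $M_3$.
\end{theorem}
\begin{proof}
  Suppose that the join is $\nabla$. By Lemma~\ref{le:cut}, $m = \mu_c$ for a maximal
  ordinary theory $\mu$. The theories $\alpha_i = a_i^c$ are not contained in $\mu$,
  they join to $\nabla$, and any two of $\mu,\alpha_1,\ldots,\alpha_n$ meet in the
  same theory $\sigma$. In particular, they are distinct. Since
  $\mu \vee \alpha_i = \nabla$ and $n \geq 2$, the set
  $\mathcal{C} = \{\mu,\alpha_1,\ldots,\alpha_n\}$ satisfies the assumptions of
  Lemma~\ref{le:sep}.

  The converses $\alpha_i^{-1}$ also join to $\nabla$, so one of them, say
  $\alpha^{-1}$, is not contained in $\mu$. By maximality,
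  $\mu \vee \alpha^{-1} = \nabla$. Take $N_j$ and $M_j$ from Lemma~\ref{le:shift} and
  write $N \ll M$ for~\eqref{eqn:sep}. The constant values of $N_{k-1} = N_k$ and
  $M_k$ are related by both $\mu$ and $\alpha$, so $N_{k-1} \ll M_k$.

  Assume $N_j \ll M_{j+1}$. As $M_{j+1}(T) \subseteq M_j(T)$, some value of $M_j$ is
  above all values of $N_j$. Lemma~\ref{le:sep} with $\gamma = \alpha$ gives
  $N_j \ll M_j$. If $j \geq 1$, then $N_j(T) \subseteq N_{j-1}(T)$, so some value of
  $N_{j-1}$ is below all values of $M_j$. Lemma~\ref{le:sep} with $\gamma = \mu$ gives
  $N_{j-1} \ll M_j$. Descending, we arrive at $N_0 \ll M_0$. This says that
  $\sigma = \nabla$, contrary to $\sigma \subseteq \mu$.
\end{proof}

\subsection{Diamonds and the Characterization}\label{ssec:diam}
Theorem~\ref{th:compl} excludes a diamond as in Lemma~\ref{le:lat}\,\itm{2} when
its join is the top. We now exclude all such diamonds for two kinds of maximal
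theories.

\begin{definition}
  An ordinary theory $\mu$ is \emph{symmetric} if $\mu = \mu^{-1}$. It is
  \emph{extremal} if some polynomial $e$ which is not constant modulo $\mu$ has
  a greatest or a least value with respect to $\leq_\mu$. A maximal $\LL$-theory
  $\mu_c$ is called symmetric or extremal if $\mu$ is.
\end{definition}

The proof of the following lemma uses a minimal idempotent polynomial, a device
from tame congruence theory~\cite{HM}.

\begin{lemma}\label{le:fin}
  Let $\mu$ be a maximal ordinary theory. If $\mu$ has a least or a greatest
  constant, then it is extremal. If $\mu$ holds in a finite ordered algebra with
  more than one element, then it is symmetric or extremal.
\end{lemma}
\begin{proof}
  In the first case, let $e$ be the identity. In the second case, $\mu$ is the
  theory of the finite algebra, by maximality. Hence the terms in $x,y$, taken
  modulo $\mu \cap \mu^{-1}$ and composed as polynomials in $x$, form a finite ordered
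  monoid $Q$. Call $q \in Q$ constant if it is constant modulo $\mu$.

  Choose a non-constant idempotent $e \in Q$ with $eQe$ as small as possible; the
  identity $x$ is a non-constant idempotent. For any idempotent $f \in eQe$ other
  than $e$, we have $fQf \subseteq eQe \setminus \{e\}$, so $f$ is constant. Fix
  $n \geq 1$ such that $q^n$ is idempotent for all $q \in Q$. The map
  $q \mapsto (eqe)^n$ is monotone, each of its values is $e$ or constant, and it sends
  $x$ to $e$ and $y$ to a constant.

  If $\mu$ is not symmetric, then $\mu \vee \mu^{-1} = \nabla$. Substituting $y$ for
  all variables other than $x$, we get a sequence in $Q$ from $x$ to $y$ whose
  consecutive members are comparable. Applying the above map, we find a constant
  $f \in eQe$ comparable with $e$. Since $f = ef$, the value of $f$ is a value of $e$,
  and it is a greatest or a least one.
\end{proof}

In the next two lemmas, $\mu$ is a maximal ordinary theory and $\alpha,\beta,\zeta$
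is a diamond of ordinary theories with $\zeta = \mu \cap (\alpha \vee \beta)$.
Writing $\sigma = \alpha \cap \beta$, we have
\begin{align}
  \alpha \cap \mu = \beta \cap \mu = \beta \cap \zeta &= \sigma, &
  \alpha \vee \mu = \beta \vee \mu &= \nabla, &
  \alpha \vee \zeta &= \alpha \vee \beta.
  \label{eqn:diam}
\end{align}

\begin{lemma}\label{le:sym}
  The theory $\mu$ is not symmetric.
\end{lemma}
\begin{proof}
  Suppose it is. Then $\mu \vee \alpha^{-1} = \nabla$, and Lemma~\ref{le:shift}
  applies. We show by downward induction that $N_j$ is constant modulo $\mu$ for all
  $j \leq k-1$. For $j = 0$, this contradicts $\mu \ne \nabla$.

  The claim holds for $j = k-1$. Assume it holds for some $j$ with
  $1 \leq j \leq k-1$ and put $G = \{w;\, N_j(w) \leq_\mu M_j(w)\}$. The set $G$ is
  closed upward under $\mu$. It is non-empty because $N_j \leq_\mu M_{j+1}$ and
  $M_{j+1}(T) \subseteq M_j(T)$.

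  Let $w \in G$ and $w \leq_\beta w'$. From $\alpha \cap \mu = \sigma$ and
  $\beta \cap \mu = \sigma$, respectively, we get
  \begin{align*}
    N_j(w) &\leq_\sigma M_j(w) \leq_\beta M_j(w'), &
    N_j(w) &\leq_\sigma N_j(w') \leq_\alpha M_j(w').
  \end{align*}
  Hence $N_j(w') \leq_\mu N_j(w) \leq_\sigma M_j(w')$, i.e., $w' \in G$. By
  connectedness, $G = T$. Thus $N_j \leq_\mu M_j \geq_\mu N_{j-1}$, and by symmetry
  $N_{j-1}$ is constant modulo $\mu$.
\end{proof}

\begin{lemma}\label{le:ext}
  The theory $\mu$ is not extremal.
\end{lemma}
\begin{proof}
  Suppose it is. Passing to converses if necessary, we may assume that a polynomial
  $e$ which is not constant modulo $\mu$ has a greatest value. The set
  \begin{align*}
    R &= \{u \in T;\, e(w) \leq_\mu e(u) \text{ for all } w \in T\}
  \end{align*}
  is then non-empty, proper, and closed upward under $\mu$. Put
  $\tau = \alpha \vee \beta$. We first observe that
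  \begin{align}
    w \leq_\tau u \in R \quad\text{implies}\quad e(w) \leq_\sigma e(u).
    \label{eqn:into}
  \end{align}
  Indeed, go backward along a chain of $\alpha$-steps and $\beta$-steps from $w$ to
  $u$. If $\langle r,r'\rangle$ is a step and $e(r') \leq_\sigma e(u)$, then $e(r)$ is
  below $e(u)$ in $\alpha$ or in $\beta$, and also in $\mu$. By~\eqref{eqn:diam},
  $e(r) \leq_\sigma e(u)$.

  Call $\langle w_0,\ldots,w_n;v\rangle$ an \emph{escape of length $n$} if
  \begin{align*}
    w_0 &\in R, & v &\notin R, & w_0 &\leq_\beta v, & e(w_n) &\leq_\sigma e(v),
  \end{align*}
  and each $\langle w_{i-1},w_i\rangle$ belongs to $\alpha$ or to $\zeta$. Escapes
  exist. Namely, $\beta \vee \mu = \nabla$ gives $w_0 \leq_\beta v$ with $w_0 \in R$ and
  $v \notin R$, and $\beta \subseteq \alpha \vee \zeta$ gives a chain from $w_0$ to
  $w_n = v$. Take an escape of the least length $n$. Since $w_0 \in R$ and
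  $v \notin R$, we have $e(w_0) \nleq_\sigma e(v)$, so $n \geq 1$. By minimality,
  $e(w_{n-1}) \nleq_\sigma e(v)$.

  Connect $w_{n-1}$ to $w_n$ by a chain of $\alpha$-steps and $\beta$-steps, using
  a single $\alpha$-step if $w_{n-1} \leq_\alpha w_n$. Let $u$ be the last member of
  this chain with $e(u) \nleq_\sigma e(v)$, and let $\gamma \in \{\alpha,\beta\}$ be the
  kind of the step which follows $u$. Then
  \begin{align*}
    w_0 \leq_\tau w_{n-1} &\leq_\tau u, & e(u) &\leq_\gamma e(v),
  \end{align*}
  and $\gamma = \beta$ is only possible if $w_{n-1} \leq_\zeta w_n$. Since
  $\gamma \cap \mu = \sigma$, we have $e(u) \nleq_\mu e(v)$. Lemma~\ref{le:cross} now
  yields a map $\varphi$ preserving all ordinary theories with
  $\varphi(e(u)) \in R$ and $\varphi(e(v)) \notin R$.

  Write $w^* = \varphi(e(w))$, so that $u^* \in R$ and $v^* \notin R$. From
  $w_0 \in R$ we get $e(u) \leq_\mu e(w_0)$, and therefore $w_0^* \in R$. Furthermore,
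  $w_0^* \leq_\beta v^*$, $u^* \leq_\gamma v^*$, and $w_n^* \leq_\sigma v^*$.
  Applying~\eqref{eqn:into} to $u^*$, we obtain
  \begin{align*}
    e(w_0^*) &\leq_\sigma e(u^*) \leq_\gamma e(v^*), &
    e(w_{n-1}^*) &\leq_\sigma e(u^*) \leq_\gamma e(v^*).
  \end{align*}
  If $\gamma = \alpha$, then $e(w_0^*)$ is below $e(v^*)$ in
  $\alpha \cap \beta = \sigma$. This gives $v^* \in R$, a contradiction. If
  $\gamma = \beta$, then $w_{n-1}^* \leq_\zeta w_n^* \leq_\sigma v^*$, so $e(w_{n-1}^*)$ is
  below $e(v^*)$ in $\beta \cap \zeta = \sigma$. Hence
  $\langle w_0^*,\ldots,w_{n-1}^*;v^*\rangle$ is an escape of length $n-1$, again
  a contradiction.
\end{proof}

The necessary conditions now match the representation theorem:

\begin{theorem}[characterization]\label{th:char}
  Let $\LL$ be a complete residuated lattice and let $K$ be a non-trivial lower
  semimodular lattice of finite length. The following are equivalent:
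  \begin{enumerate}
  \item[\itm{1}] $K \cong \Th(\Sigma)$ for an $\LL$-theory $\Sigma$ with both a least
    and a greatest constant;
  \item[\itm{2}] $K \cong \Th(\Sigma)$ for an $\LL$-theory $\Sigma$ with a least or
    a greatest constant;
  \item[\itm{3}] $K \cong \Th(\Sigma)$ for an $\LL$-theory $\Sigma$ each of whose
    maximal extensions is symmetric or extremal;
  \item[\itm{4}] $\LL$ has a coatom and every coatom of $K$ is meet-prime.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Clearly, \itm{1} implies \itm{2}. By Lemma~\ref{le:cut}\,\itm{3} and
  Lemma~\ref{le:fin}, \itm{2} implies \itm{3}. A lattice of finite length is algebraic
  with all elements compact, so \itm{4} implies \itm{1} by Lemma~\ref{le:lat}\,\itm{1}
  and Theorem~\ref{th:repr}.

  Assume \itm{3} and identify $K$ with $\Th(\Sigma)$. The lattice $K$ has a coatom,
  and by Lemma~\ref{le:cut} each of its coatoms has the form $m = \mu_c$. In
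  particular, $\LL$ has a coatom. If $m$ is not meet-prime,
  Lemma~\ref{le:lat}\,\itm{2} gives a diamond $a,b,z$ with $z = m \wedge (a \vee b)$.
  Since $a \nleq m$, we have $a^c \nsubseteq \mu$, whereas $z^c \subseteq \mu$. As
  $M_3$ is simple, $a^c,b^c,z^c$ is a diamond, and
  $z^c = \mu \cap (a^c \vee b^c)$. By Lemmas~\ref{le:sym} and~\ref{le:ext}, $\mu$ is
  neither symmetric nor extremal, which contradicts~\itm{3}.
\end{proof}

\begin{remark}\label{re:open}
  (a)
  Condition \itm{4} depends on $\LL$ only through the existence of a coatom. Thus,
  within the scope of Theorem~\ref{th:char}, all non-trivial finite structures of
  degrees yield the same lattices, whatever their multiplication is.

  (b)
  In a join-semidistributive lattice, $m \vee u = m \vee v = 1$ implies
  $m \vee (u \wedge v) = 1$, so all coatoms are meet-prime. By
  Lemma~\ref{le:lat}\,\itm{1}, Theorem~\ref{th:repr} applies to every finite lattice
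  of this kind, semimodular or not.

  (c)
  Let $c$ be an atom of $M_3$. In the seven-element modular lattice
  \begin{align*}
    \{\langle k,i\rangle \in M_3 \times \{0,1\};\, i = 1 \text{ implies } k \geq c\},
  \end{align*}
  the coatom $\langle c,1\rangle$ is not meet-prime. This lattice is excluded by
  Theorem~\ref{th:char} for the theories considered there, but not by
  Theorem~\ref{th:compl}. We do not know whether some other theory represents it.
\end{remark}

\section{Application: Varieties of Ordered Algebras}\label{sec:var}
We now translate the results to universal algebra. An \emph{ordered algebra} is
a partially ordered set with monotone operations. By Bloom's
theorem~\cite{Bloom}, the varieties of ordered algebras are the classes defined by
inequalities. The subvarieties of the variety defined by an ordinary theory
$\sigma$ form a lattice dual to $\Th(\sigma)$. Call a lattice an
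\emph{ordered subvariety lattice} if it is isomorphic to such a lattice of
subvarieties.

A lattice with $0$ is \emph{pseudocomplemented} if for each $a$ there is a greatest
$b$ with $a \wedge b = 0$. For lattices of finite length, this holds iff every atom
is join-prime, because $a \wedge b = 0$ means that no atom is below both $a$ and $b$.
A \emph{geometric} lattice is a semimodular lattice of finite length in which every
element is a join of atoms.

\begin{theorem}\label{th:var}
  Let $V$ be a lattice of finite length.
  \begin{enumerate}
  \item[\itm{1}] If $V$ is pseudocomplemented, then it is the lattice of subvarieties
    of a variety of ordered algebras with a least and a greatest constant.
  \item[\itm{2}] Let $V$ be semimodular. If it is the lattice of subvarieties of
    a variety of ordered algebras which has a least constant, has a greatest
    constant, or is locally finite, then it is pseudocomplemented.
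  \item[\itm{3}] If $V$ or its dual is geometric, then $V$ is an ordered subvariety
    lattice iff it is Boolean.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Claim \itm{1} follows from Lemma~\ref{le:lat}\,\itm{1} and Theorem~\ref{th:repr}.
  Claim \itm{2} follows from Theorem~\ref{th:char} and Lemma~\ref{le:fin}, since
  every non-trivial locally finite variety has a non-trivial finite member.

  In \itm{3}, the ``if'' part follows from \itm{1}. For the converse, recall that an
  independent set of atoms of a geometric lattice generates a Boolean
  sublattice~\cite{Gr}. A non-Boolean geometric lattice therefore has a minimal
  dependent set of atoms $p_0,\ldots,p_n$ with $n \geq 2$.

  Suppose first that this lattice is $V$. For $1 \leq i \leq n$, let $h_i$ be the join
  of all $p_j$ with $j \ne 0,i$. Then $p_0 \nleq h_i$, the meet of all $h_i$ is $0$, and
  any two of $p_0,h_1,\ldots,h_n$ join to $p_1 \vee \cdots \vee p_n$. This is the dual
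  of the configuration excluded by Theorem~\ref{th:compl}.

  Suppose now that it is the dual of $V$. Extend $p_1,\ldots,p_n$ to a maximal
  independent set of atoms and let $z$ be the join of its members other than $p_1$
  and $p_2$. Then $z \vee p_0$, $z \vee p_1$, and $z \vee p_2$ are distinct coatoms, any
  two of which meet in $z$. This again contradicts Theorem~\ref{th:compl}.
\end{proof}

\begin{example}
  By Theorem~\ref{th:var}\,\itm{3}, the partition lattice of a finite set with at
  least three elements is not an ordered subvariety lattice. Neither is the subspace
  lattice of a vector space of finite dimension at least two. In contrast, every
  finite meet-semidistributive lattice is an ordered subvariety lattice, and so is
  the dual of the lattice in Example~\ref{ex:zip}, which is not the subvariety
  lattice of any variety of unordered algebras.
\end{example}

\subsubsection*{Conclusions}
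Omitting the rule of symmetry invalidates Lampe's condition, but it does not make
every finite lattice a lattice of theories. Over degrees with a coatom, we
represented all algebraic lattices whose top is a finite join of compact join-prime
elements. We also showed that, for theories with a least or a greatest constant,
there are no other representable lower semimodular lattices of finite length. It
remains open to decide the lattice in Remark~\ref{re:open}\,(c), to extend the
characterization beyond lower semimodular lattices, and to describe the lattices of
theories over the real unit interval.

\end{document}
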